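\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\hP}{\widehat{\mathbb P}}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\xw}{\chi_\omega}
\newcommand{\e}{\varepsilon}
\newcommand{\uad}{\mathcal U_{ad}}
\newcommand{\pfend}{\hfill$\square$\medskip}

\begin{document}
\title{Time Optimal Controls of the Heat Equation Can Be Nowhere Bang-Bang on a Domain with One Singular Boundary Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We consider the Dirichlet heat equation on a bounded domain $\Omega\subset\R^n$, controlled on an open subset $\omega$. For smooth $\partial\Omega$, G.~Wang proved null controllability from every set of times of positive measure. He deduced that, whatever the target, a time optimal control with values in the ball $B(0,R)$ of $L^2(\Omega)$ has norm $R$ almost everywhere. For $n\ge3$, we determine what remains of these two statements when smoothness is replaced by the assumption of null controllability in every positive time. A measurable set $E$ of times gives null controllability with $L^\infty$ controls for all such pairs $(\Omega,\omega)$ if and only if it contains an interval up to a null set. A measurable function $\rho:[0,T]\to[0,R]$ is the norm of an optimal control with optimal time $T$, for some such pair, if and only if its essential supremum on every interval is $R$. In particular, an optimal control can stay in the open ball at all times. Uniqueness for convex targets can also fail. The pairs that we construct depend on $E$ or $\rho$, and $\partial\Omega$ is $C^\infty$ except at one point.

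\section{Introduction}

Take a bounded domain $\Omega\subset\R^n$, with no assumption on its boundary, and a nonempty open set $\omega\subset\Omega$ with characteristic function $\xw$. The equation under study is
\[
\left\{\begin{array}{ll}
y_t-\Delta y=\xw u&\mbox{in }\Omega\times(0,\infty),\\
y=0&\mbox{on }\partial\Omega\times(0,\infty),\\
y(\cdot,0)=y_0&\mbox{in }\Omega.
\end{array}\right.\tag{1.1}
\]
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $L^2(\Omega)$, and $G(t)$ for the semigroup of the Dirichlet Laplacian, with form domain $H^1_0(\Omega)$. The mild solution of (1.1) is $y(t;u,y_0)$. Fix $R>0$, and let $\uad$ consist of the measurable $u:[0,\infty)\to L^2(\Omega)$ with $\|u(t)\|\le R$ almost everywhere. For $y_0\in L^2(\Omega)$ and a nonempty target $S\subset L^2(\Omega)$, the time optimal control problem is
\[
{\bf (P)}\qquad T^*=\inf\{t\ge0;\ y(t;u,y_0)\in S\mbox{ for some }u\in\uad\}.
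\]
A control $u^*\in\uad$ is optimal if $y(T^*;u^*,y_0)\in S$.

When $\partial\Omega$ is of class $C^\infty$, Wang [10] proved the bang-bang principle for every target: $\|u^*(t)\|=R$ for almost all $t\in[0,T^*]$. He also proved that $u^*$ is unique when $S$ is convex. Both results come from the following property, which he established for each $E\subset[0,T]$ of positive measure, with a bound that is uniform under small translations of $E$.

\medskip
$({\bf C}_E)$ {\it For each $y_0\in L^2(\Omega)$ there is $u\in L^\infty(0,T;L^2(\Omega))$ such that $y(T;\chi_Eu,y_0)=0$.}
\medskip

Smoothness enters [10] only through a spectral inequality, whose classical use is to prove null controllability from intervals of time. It is therefore natural to try to drop the smoothness and to assume this controllability instead.

\medskip
$({\bf N})$ {\it For each $\tau>0$ there is $L_\tau>0$ such that every $y_0\in L^2(\Omega)$ is steered to zero at time $\tau$ by a control with $\|u\|_{L^\infty(0,\tau;L^2(\Omega))}\le L_\tau\|y_0\|$.}
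\medskip

By the usual duality argument, $({\bf N})$ is equivalent to
\[
\|G(\tau)f\|\le L_\tau\int_0^\tau\|\xw G(t)f\|\,dt\qquad\mbox{for all }\tau>0,\ f\in L^2(\Omega).\tag{1.2}
\]
Two consequences of $({\bf N})$ are easy. The property $({\bf C}_E)$ holds when $E$ contains an interval up to a null set. Also, the norm of an optimal control has essential supremum $R$ on each subinterval of $[0,T^*]$. (All intervals in this paper have positive length.)

We show that, for $n\ge3$, neither consequence can be strengthened at all. For every other measurable set $E$, there is a pair $(\Omega,\omega)$ that satisfies $({\bf N})$ but not $({\bf C}_E)$ (Theorem 2.1). Every measurable $\rho:[0,T]\to[0,R]$ with essential supremum $R$ on each interval is the norm of an optimal control, for a point target and some pair that satisfies $({\bf N})$ (Theorem 3.1). Thus the fastest way to reach a temperature distribution may never use the full power, and may leave the heater off except on a set of times of arbitrarily small measure (Corollary 3.2). The uniqueness theorem fails too (Theorem 3.4). In these examples $\omega$ is dense in $\Omega$, and the hypothesis of [10] on $\partial\Omega$ is violated at exactly one point.

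Our domain is a coiled tube which narrows to a point. Brownian motion conditioned to reach the wide end travels along it on an almost deterministic timetable, and the total travel time is infinite. Normalized heat kernels therefore behave like travelling pulses. The set $\omega$ is too sparse to detect these pulses, except in a sequence of short pieces of the tube, which we call gates. The travel time between consecutive gates tends to zero, and this yields $({\bf N})$. We place the gates so that certain pulses cross them at moments near which $E$ has very small density.

The passage from null controllability to the bang-bang principle goes back to Fattorini [4] and to Mizel and Seidman [8]. The results of [10] have since been extended in several directions. The work [9] treats equations with lower order terms. The work [1] treats measurable subsets of space-time, on Lipschitz and locally star-shaped domains. The recent work [13] treats such subsets for bounded potentials on $C^2$ domains. Two works are closest to our question. Wang and C.~Zhang [11, Theorem 1.1] proved, for analytic semigroups, that observability from intervals implies observability from measurable sets of times when the cost is at most $\exp(C\tau^{-k})$. Our examples show that this assumption on the cost cannot be omitted, even for (1.1). Wang and Y.~Zhang [12] obtained bang-bang theorems for the target $\{0\}$ from null controllability and qualitative unique continuation. The latter holds for (1.1) on any domain, by analyticity. Our examples show that these two properties do not suffice for the general targets of [10].

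We also borrow some ideas. Cranston and McConnell [3] discovered that conditioned Brownian motion can have infinite lifetime in a bounded domain of $\R^3$. Heat kernels with a distant pole were used to disprove observability by Miller [7]. Our construction of controls is a spatial version of the iteration of Lebeau and Robbiano [5].

Section 2 contains the construction and the characterization of the sets $E$. Section 3 deals with the problem $({\bf P})$.

\section{The null controllability $({\bf C}_E)$}

The aim of this section is the following characterization.

\medskip
{\bf Theorem 2.1.} {\it Let $n\ge3$, $T>0$, and let $E\subset[0,T]$ be measurable. Then $({\bf N})$ implies $({\bf C}_E)$ for all bounded domains $\Omega\subset\R^n$ and all open $\omega\subset\Omega$ if and only if $E$ contains an interval up to a null set. If $E$ contains no such interval, there is a counterexample in which $\partial\Omega$ is $C^\infty$ except at one point.}
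\medskip

It follows from the next result, which is also the basis of Section 3. We denote by $\lambda_1$ the first Dirichlet eigenvalue, and by $X_1>0$ the corresponding normalized eigenfunction.

\medskip
{\bf Theorem 2.2.} {\it Let $n\ge3$, $T>0$, and let $\beta:[0,T]\to[0,1]$ be measurable, with essential infimum $0$ on every interval. Then there exist a bounded domain $\Omega\subset\R^n$, whose boundary is $C^\infty$ except at one point $x^*$, and a dense open set $\omega\subset\Omega$, such that $({\bf N})$ holds. Moreover, there are solutions $p_\nu(t)=G(T-t)p_\nu(T)$, $0\le t\le T$, of the adjoint equation such that, as $\nu\to\infty$:

{\rm(i)} $\langle p_\nu(0),X_1\rangle$ stays above a positive constant;

{\rm(ii)} $\int_0^T\beta(t)\|\xw p_\nu(t)\|\,dt\to0$;

{\rm(iii)} $\|\xw p_\nu(\cdot)\|\to0$ in measure on $[0,T]$;

{\rm(iv)} $p_\nu\to0$ uniformly on $\{x\in\Omega;\ |x-x^*|\ge r\}\times[0,T]$, for each $r>0$.}
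\medskip

We first describe a family of tubes and prove two lemmas about them. The tube adapted to $\beta$ will be selected afterwards. Let $\{A_k\}_{k\ge1}$ satisfy
\[
A_1=1,\qquad A_{k+1}\in\{A_k,\,A_k/2\},\qquad\sum_kA_k=\infty.\tag{2.1}
\]
We build a chain of closed cubes $Q_0,Q_1,\dots$. The cube $Q_0$ has side $1/2$. The others are grouped in consecutive blocks, and block $k$ consists of $4^kA_k$ cubes of side $2^{-k}$. The first cube of block $k$ is placed against the preceding cube in the direction $e_1$, with the touching faces concentric. It is a corner of an array of $q\times q\times q$ cubes, $q=\lceil4^{k/3}\rceil$, which extends in the directions $e_1,e_2,e_3$. We move through this array between cubes with a common face, sweeping each layer orthogonal to $e_1$ row by row before entering the next layer. We stop after $4^kA_k-1$ cubes. One more step in the direction $e_1$ gives the last cube of the block. The blocks lie in consecutive slabs and have diameters $O(2^{-k/3})$. Hence the cubes have disjoint interiors and converge to a point $x^*$, which belongs to none of them.

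Next, fix a small $r_0\le1/100$ and four model cells in the unit cube centered at the origin. The first two are tubes of radius $r_0$ around smooth simple arcs that join the centers of two opposite faces, or of two adjacent faces. The third is a solid of revolution which joins two opposite faces and whose radius decreases smoothly from $r_0$ to $r_0/2$. The fourth starts from one face with radius $r_0$ and is closed off smoothly. Outside the ball of radius $1/4$, each model consists of circular cylinders around coordinate axes. We put a scaled copy of the fourth model in $Q_0$, of the third in the last cube of each block, and of the first or second in every other cube, so that consecutive cells join. Their union is a bounded domain $\Omega$, and $\partial\Omega\setminus\{x^*\}$ is $C^\infty$.

Let $w_i$ be the side of $Q_i$, and set
\[
a_i=w_i^2,\qquad K_i=\Omega\cap Q_i,\qquad K_i^*=K_{i-1}\cup K_i\cup K_{i+1}\quad(K_{-1}=\emptyset),
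\]
\[
\Omega_i=K_0\cup\dots\cup K_i,\qquad D_i=\Omega\setminus\Omega_i,\qquad\Sigma_i=K_i\cap K_{i+1}.
\]
Let $z_i$ be the center of the disc $\Sigma_i$, and let $d(x)={\rm dist}(x,\partial\Omega)$. Note that $|K_i|\le|Q_i|/2$. The letters $C,c$ stand for positive constants which may depend on $\Omega$, but not on the indices, points and times in the estimates.

Each block has two or four times as many cubes as the previous one. Hence $A_k/4\le ia_i\le2A_k$ for $i$ in block $k$, and
\[
a_i\le a_l\le64(i/l)^2a_i\quad(1\le l\le i),\qquad a_i^{-1}\le Ci^2,\qquad\sum_{l\ge i}a_l^2\le Cia_i^2\quad(i\ge1).\tag{2.2}
\]
For the last inequality, use that $la_l\le8ia_i$ when $l\ge i$.

For $Z=K_i$ or $Z=\Sigma_i$, let $Z'=\{x\in\Omega;\ {\rm dist}(x,Z)<w_i/10\}$. Then $K_i'\subset K_i^*$, and $\Sigma_i'$ is at distance at least $w_i/10$ from $\Omega_{i-1}$. We need three classical local estimates. Their constants do not depend on $i$, because only finitely many configurations occur up to similarity.

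First, if $v\ge0$ is harmonic in $Z'$ and vanishes continuously on the adjacent part of $\partial\Omega$, then
\[
c\,v(z_i)\,d/w_i\le v\le C\,v(z_i)\,d/w_i\qquad\mbox{on }Z.\tag{2.3}
\]
This is the boundary Harnack principle [2, Chapter III], combined with Harnack's inequality and Hopf's lemma. Second, if $v$ solves the heat equation in $\Sigma_i'\times(t-a_i,t]$, vanishes on $\partial\Omega$ and satisfies $|v|\le1$, then the boundary gradient estimate gives
\[
|v(\cdot,t)|\le C\,d/w_i\qquad\mbox{on }\Sigma_i.\tag{2.4}
\]
Third, a continuous subsolution $v\ge0$ of the heat equation in $B(x,r)\times(t-r^2,t]$ satisfies
\[
v(x,t)\le C\Big(r^{-n-2}\int_{t-r^2}^t\int_{B(x,r)}v^{1/3}\Big)^3.\tag{2.5}
\]
This is the local maximum principle, which is valid for every positive exponent. See [6] for (2.4) and (2.5).

Let $W$ be Brownian motion with generator $\Delta$, and let $\zeta$ be its exit time from $\Omega$. Put
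\[
\sigma_i=\inf\{t\in[0,\zeta);\ W_t\in\Omega_i\},\qquad h(x)=\PP_x(\sigma_0<\infty),\qquad h_i=h(z_i),
\]
where $\inf\emptyset=\infty$. Started in $K_l$, the motion lies in $Q_l\setminus\Omega$ at time $a_l$ with probability at least $c$. Started on $\Sigma_l$, it leaves $\Omega$ before it has moved a distance $w_l/10$ with probability at least $c$. By the Markov property there is thus $\kappa\in(0,1)$ such that
\[
\begin{array}{l}
\PP_x(W\mbox{ stays in }D_i\mbox{ during }[0,t])\le Ce^{-ct/a_i},\\[3pt]
\PP_x(\sigma_l<\infty)\le\kappa^{i-l}\qquad(x\in D_i\cup\Sigma_i,\ l\le i).
\end{array}\tag{2.6}
\]
The function $h$ is positive and harmonic in $D_0$. By (2.3), (2.6), Harnack's inequality and the strong Markov property,
\[
e^{-Ci}\le h_i\le\kappa^i,\qquad h_{i+1}\ge ch_i,\qquad h\le Ch_i\ \mbox{ on }D_i\cup\Sigma_i.\tag{2.7}
\]
Let $\hP_x=\PP_x(\,\cdot\mid\sigma_0<\infty)$. Under $\hP_x$, given the past at time $\sigma_i$, the future has the law $\hP_{W_{\sigma_i}}$. The first lemma gives the timetable of this conditioned motion.

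\medskip
{\bf Lemma 2.3.} {\it There are numbers $0=\mu_0<\mu_1<\cdots$ with $ca_i\le\mu_{i+1}-\mu_i\le Ca_i$ such that, for all $i,M\ge1$ and $t\ge0$,}
\[
\hP_{z_M}\big(|\sigma_i-(\mu_M-\mu_i)^+|>t\big)\le Ce^{Ci-ct/a_i}.\tag{2.8}
\]

{\bf Proof.} We begin with the crossing of one cell. We claim that, for $x\in\Sigma_{i+1}$,
\[
\hP_x(\sigma_i>t)\le Ce^{-ct/a_i},\qquad\hP_x(\sigma_i\le t)\le Ct/a_i.\tag{2.9}
\]
Multiplied by $h(x)$, both probabilities become solutions of the heat equation in $D_i$, which vanish on $\partial\Omega$ near $\Sigma_{i+1}$. By (2.6) and (2.7), the first solution is at most $Ch_ie^{-ct/a_i}$. On $\Sigma_{i+1}'$, the second is at most $Ch_i\PP_x(\sigma_i\le t)\le Ch_it/a_i$ by Doob's inequality, and it remains a solution when extended by zero to negative times. Apply (2.4), and divide by $h\ge ch_id/w_i$. This gives the second bound for all $t$, and the first for $t\ge a_i$. For $t<a_i$ the first bound is trivial. In particular, $ca_i\le\hE_x\sigma_i\le Ca_i$ on $\Sigma_{i+1}$.

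For a Borel set $Y\subset\Sigma_i$, the function $h(x)\hP_x(W_{\sigma_i}\in Y)$ is harmonic in $D_i$. Applying (2.3) to it and to $h$, we find
\[
\hP_x(W_{\sigma_i}\in Y)\ge c\,\hP_{z_{i+1}}(W_{\sigma_i}\in Y)\qquad(x\in\Sigma_{i+1}).\tag{2.10}
\]
Let $\mu(x)=\hE_x\sigma_0$. Let $\mu_i$ be its infimum on $\Sigma_i$, and $o_i$ its oscillation there. On $\Sigma_{i+1}$ we have
\[
\mu(x)=\hE_x\sigma_i+\hE_x\,\mu(W_{\sigma_i}).\tag{2.11}
\]
Thus (2.10) yields $o_{i+1}\le Ca_i+(1-c)o_i$, with $o_0=0$. By (2.2), $a_l\le C(1+i-l)^2a_i$ for $l\le i$, and so $o_i\le Ca_i$. The bounds on $\mu_{i+1}-\mu_i$ now follow from (2.11).

If $i\ge M$, then $\sigma_i=0$ and (2.8) is trivial. For $i\le l<M$, put
\[
\xi_l=\sigma_l-\sigma_{l+1}+\mu(W_{\sigma_l})-\mu(W_{\sigma_{l+1}}).
\]
Condition on the past at time $\sigma_{l+1}$. Then $\xi_l$ has mean zero by (2.11), and $e^{c|\xi_l|/a_l}$ has mean at most $C$ by (2.9). Using $e^v\le1+v+v^2e^{|v|}$ and decreasing $c$, we see that the conditional mean of $e^{\theta\xi_l}$ is at most $e^{C\theta^2a_l^2}$ when $|\theta|\le c/a_l$. Take $\theta=\pm c/a_i$. Successive conditioning and (2.2) give
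\[
\hE_{z_M}\exp\Big(\theta\sum_{l=i}^{M-1}\xi_l\Big)\le e^{Ci}.
\]
The sum equals $\sigma_i-(\mu_M-\mu_i)+O(a_i)$, so Markov's inequality gives (2.8).\pfend

By (2.1), $\mu_i\to\infty$. For $s>0$, let $M$ be the least index with $\mu_M\ge s$. Then $0\le\mu_M-s\le Ca_M$. Denote the Dirichlet heat kernel of $\Omega$ by $H$, and define
\[
\psi(x,t)=H(t,z_M,x)/h_M,\qquad p^s(x,t)=\psi(x,s-t+a_M)\quad(t\le s),
\]
\[
\pi_i^s(t)=h_iw_i^n\sup_{K_i}p^s(\cdot,t).
\]
The function $p^s$ solves the adjoint equation, and $p^s(s)\in L^2(\Omega)$. The second lemma says that it is a pulse which passes through $K_i$ at about the time $\mu_i$.

\medskip
{\bf Lemma 2.4.} {\it There are constants $C,c,C_*>0$ such that the following hold for all $s>0$ and $t\le s$.

{\rm(a)} $\langle p^s(t),X_1\rangle\ge ce^{-\lambda_1(s-t)}$.

{\rm(b)} $p^s(\cdot,t)\le e^{C(i+1)}$ on $K_i$. For fixed $i$ and $T$, the supremum of $p^s$ over $K_i\times[s-T,s]$ tends to zero as $s\to\infty$.

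{\rm(c)} $\pi_i^s(t)\le Ce^{-ci}$ if $i\ge1$ and $|t-\mu_i|\ge C_*ia_i$.

{\rm(d)} For each $k\ge2$, the sum of $\pi_i^s(t)$ over the indices $i$ of block $k$ is at most $C$.}
\medskip

{\bf Proof.} Write $\PP=\PP_{z_M}$ and $\hP=\hP_{z_M}$. On $\Sigma_1$ we have $X_1\ge ch$, by Hopf's lemma and (2.3). Since $X_1$ is positive and superharmonic, optional stopping at $\sigma_1$ gives $X_1(z_M)\ge ch_M$. This proves (a).

If the event $\mathcal A$ is determined by the past at time $\sigma_{l+1}$, then
\[
\PP(\mathcal A,\ \sigma_l<\infty)\le e^{C(l+1)}h_M\hP(\mathcal A).\tag{2.12}
\]
Indeed, the position $x$ at time $\sigma_{l+1}$ satisfies $\PP_x(\sigma_l<\infty)\le e^{C(l+1)}h(x)$. When $l<M$, we have $x\in\Sigma_{l+1}$, and this follows from (2.3) and (2.7). When $l\ge M$, we have $x=z_M$, and it follows from (2.7). The strong Markov property then gives (2.12).

Extend $\psi$ by zero outside $\Omega\times(0,\infty)$, and put
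\[
q_i(t')=\int_{K_i^*}\psi(x,t')\,dx,\qquad J=[s-t+a_M-a_i/100,\ s-t+a_M].
\]
For $t'>0$, the number $h_Mq_i(t')$ is the probability of the event
\[
t'<\zeta,\qquad W_{t'}\in K_i^*.\tag{2.13}
\]
On this event $\sigma_{i+2}\le\sigma_{i+1}\le t'$. For $x\in K_i$, the function $\psi$ is a subsolution in $B(x,w_i/10)\times J$. The pole causes no difficulty: if the closed ball contains $z_M$, then $i\in\{M,M+1\}$ and $J\subset(0,\infty)$. By (2.5) and H\"older's inequality,
\[
\sup_{K_i}p^s(\cdot,t)\le Cw_i^{-n}\sup_{t'\in J}q_i(t').\tag{2.14}
\]
By (2.12), $q_i(t')\le e^{C(i+1)}\hP(\sigma_{i+2}\le t')$. Together with (2.2) and (2.8), this proves (b).

For (c), let $\alpha\in(0,1)$ and $L\ge1$ be parameters, and put $l=\lceil\alpha i\rceil$. If $M\le l$, then $q_i\le1/h_M\le e^{Cl}$. Suppose that $M>l$. Then $a_M\le a_l\le C\alpha^{-2}a_i$, and $\bar t=(\mu_M-\mu_{i+2})^+$ differs from $\mu_M-\mu_i$ by at most $C\alpha^{-2}ia_i$. If $C_*$ is large in terms of $\alpha$ and $L$, the hypothesis of (c) therefore gives $|t'-\bar t|\ge2Lia_i$ for all $t'\in J$. On the event (2.13), one of the following must then occur:
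\begin{itemize}
\item $|\sigma_{i+2}-\bar t|>Lia_i$ and $\sigma_{i+1}<\infty$;
\item $\sigma_l<\infty$;
\item $\sigma_{i+2}<\infty$, and $W$ stays in $D_l$ during $[\sigma_{i+2},\sigma_{i+2}+Lia_i]$.
\end{itemize}
Indeed, if the first alternative fails, then $t'\ge\sigma_{i+2}$ forces $t'\ge\bar t+2Lia_i\ge\sigma_{i+2}+Lia_i$. From (2.12), (2.8) and (2.6) we get
\[
q_i(t')\le Ce^{Ci-cLi}+e^{Cl}+Ce^{Ci-c\alpha^2Li},
\]
with $C,c$ independent of $\alpha$ and $L$. Choose $\alpha$ so that $\kappa e^{C\alpha}<1$. Then choose $L$ so that the first and third terms are bounded. In both cases $h_iq_i(t')\le Ce^{-ci}$, and (2.14) gives (c).

For (d), note that $h\ge ch_id/w_i$ on $K_i^*$ by (2.3) and (2.7), and that $\int_{K_i^*}(d/w_i)^{-1/2}dx\le Cw_i^n$. In (2.5), write $\psi^{1/3}=(\psi d/w_i)^{1/3}(d/w_i)^{-1/3}$ and apply H\"older's inequality. The result is
\[
\pi_i^s(t)\le\frac C{|J|}\int_J\int_{K_i^*}\psi h\,dx\,dt'.
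\]
The interval $J$ is the same for all $i$ in a block. Moreover $\int_\Omega\psi(x,t')h(x)\,dx\le1$, because $h_M$ times this integral is the probability of a visit to $\Omega_0$ during $[t',\zeta)$. Summation over the block gives (d).\pfend

The plan for Theorem 2.2 is the following. We choose the sequence $\{A_k\}$ and the gates, and define a weight $b$ which is larger at the gates. The set $\omega$ will have density at most $b^2$ in each cube, and Lemma 2.4 will give (i)--(iv). We then prove null controllability with $b$ in place of $\xw$, and finally pass from $b$ to $\xw$.

\medskip
{\bf Proof of Theorem 2.2.} {\it Step 1. Choice of the tube.} Extend $\beta$ to $\R$ with period $T$. We define the blocks in stages. Stage $0$ is block $1$, and we put $\e_0=1$ and $N_0=4$. Suppose that stage $j-1$ ends with the cube of index $N_{j-1}$, in a block with $A_k=\e_{j-1}$. Set
\[
\Gamma_j=e^{jN_{j-1}}.
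\]
By the hypothesis on $\beta$, there is a finite set $P_j\subset(0,T)$ of Lebesgue points of $\beta$, at which $\beta<4^{-j}/\Gamma_j$, such that $P_j+T\mathbb Z$ meets every interval of length $1/j$. Choose an integer power of two $\e_j\le2^{-j}\e_{j-1}$ so small that, for each $t\in P_j$,
\[
[t-j\e_j,t+j\e_j]\subset(0,T),\qquad\int_{t-j\e_j}^{t+j\e_j}\beta\le2j\e_j4^{-j}/\Gamma_j.\tag{2.15}
\]
Stage $j$ begins with blocks for which $A_k=\e_{j-1}/2,\e_{j-1}/4,\dots,\e_j$. It continues with $\lceil j^{-1/2}/\e_j\rceil$ further blocks with $A_k=\e_j$, which we call its plateau. Let $N_j$ be the index of its last cube.

Since $\sum j^{-1/2}=\infty$, condition (2.1) holds, and $\Omega$ is now fixed. At least $j$ doublings of the block size precede the plateau in stage $j$. Hence
\[
\sum_{N_{j-1}<i\le N_j}a_i\to0,\qquad N_ja_{N_j}\to0,\qquad i\ge2^{j-1}N_{j-1}\ \mbox{ on plateau }j.\tag{2.16}
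\]

{\it Step 2. The gates and the set $\omega$.} In this step $j\ge j_0$, with $j_0$ large. As $i$ runs over plateau $j$, the intervals $[\mu_i,\mu_{i+1}]$ cover an interval of length at least $cj^{-1/2}>1/j$. So one of them contains a point $t_j\in P_j+T\mathbb Z$. Let $\mathcal B_j$ be the block that contains the corresponding index, and let $I_j=[t_j-j\e_j,t_j+j\e_j]$. By (2.15), $I_j\subset((\nu_j-1)T,\nu_jT)$ for some integer $\nu_j\ge1$. Also $\sum_j|I_j|<\infty$.

For $i\in\mathcal B_j$ we have $|\mu_i-t_j|\le C\e_j$ and $ia_i\le2\e_j$. Since $j$ is large, Lemma 2.4(c) gives
\[
\pi_i^s(t)\le Ce^{-ci}\qquad(i\in\mathcal B_j,\ s>0,\ t\le s,\ t\notin I_j).\tag{2.17}
\]
The block $\mathcal B_j$ has $\e_j/a_i$ elements. Averaging over them, and using Lemma 2.4(d) and (2.15), we find $g_j\in\mathcal B_j$ such that
\[
\frac{\Gamma_j}{a_{g_j}}\int_{I_j}\beta(t)\,\pi_{g_j}^{\nu_jT}(t)\,dt\le Cj4^{-j}.\tag{2.18}
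\]
The cell $K_{g_j}$ is the $j$-th gate. By (2.16), $\log\Gamma_j=o(g_j)$.

Fix $\Lambda$ larger than the constant $C$ in Lemma 2.4(b). Let $b=b_i$ in the interior of $K_i$, where
\[
b_i=\left\{\begin{array}{ll}
e^{-\Lambda i}+\Gamma_jh_iw_i^{n/2-2}&\mbox{if }i=g_j\mbox{ for some }j\ge j_0,\\
e^{-\Lambda i}&\mbox{otherwise.}
\end{array}\right.
\]
By (2.2) and (2.7), $b\le1$ if $j_0$ is large. Let $\underline b(r)>0$ be the infimum of $b$ over $\{|x-x^*|\ge r\}$, taken to be $1$ if this set misses $\Omega$. The Lipschitz function
\[
\gamma(x)=\int_0^{\min\{1,|x-x^*|\}}\underline b(r)\,dr
\]
satisfies $\gamma\le b$ and $|\nabla\gamma|\le b$ almost everywhere in $\Omega$, and it has a positive infimum on each cell.

For each $i\ge0$ and $m\ge1$, divide $Q_i$ into equal cubes of side at most $2^{-m}\inf_{K_i}\gamma$. In each of them take the concentric open cube of relative volume $2^{-m}b_i^2$. Let $\omega$ be the intersection of $\Omega$ with the union of all these open cubes. Then $\omega$ is open and dense in $\Omega$, and $|\omega\cap K_i|\le b_i^2w_i^n$.

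\medskip
{\it Step 3. Properties {\rm(i)--(iv)}.} Put $p_\nu(t)=p^{\nu T}((\nu-1)T+t)$. Lemma 2.4(a) and (b) give (i) and (iv). For $t\in[(\nu-1)T,\nu T]$, the bound on $|\omega\cap K_i|$ gives
\[
\|\xw p^{\nu T}(t)\|\le\sum_ie^{-\Lambda i}\sup_{K_i}p^{\nu T}(\cdot,t)+\sum_{j\ge j_0}\frac{\Gamma_j}{a_{g_j}}\,\pi_{g_j}^{\nu T}(t).
\]
Set aside the terms of the second sum for which $t\in I_j$. For these, $\nu_j=\nu$. By Lemma 2.4(b), (2.17) and (2.2), the remaining terms of both sums are dominated by a convergent series independent of $\nu$ and $t$. By Lemma 2.4(b), each of them tends to zero as $\nu\to\infty$, uniformly in $t$. Therefore, uniformly in $t$,
\[
\|\xw p^{\nu T}(t)\|\le o(1)+\sum_{j:\,\nu_j=\nu}\chi_{I_j}(t)\,\frac{\Gamma_j}{a_{g_j}}\,\pi_{g_j}^{\nu T}(t).\tag{2.19}
\]
Each $j$ occurs for only one $\nu$. So (ii) follows from (2.18), and (iii) from $\sum|I_j|<\infty$.

\medskip
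{\it Step 4. Null controllability with the weight $b$.} If $Q$ is a cube of side $\ell$, $Y\subset Q$ is measurable and $f\in H^1(Q)$, then
\[
\frac{|Y|}{|Q|}\,\|f\|_{L^2(Q)}^2\le2\|f\|_{L^2(Y)}^2+\ell^2\|\nabla f\|_{L^2(Q)}^2.\tag{2.20}
\]
To see this, integrate $f(x)^2\le2f(x')^2+2|f(x)-f(x')|^2$ over $Q\times Y$ and use Poincar\'e's inequality. Let $f\in H_0^1(\Omega)$, extended by zero. Taking $Q=Q_i$ and $Y=Q_i\setminus\Omega$ for all $i>l$, we obtain
\[
\|\nabla f\|^2+\frac1{2a_l}\|\chi_{\Omega_l}f\|^2\ge\frac1{2a_l}\|f\|^2.\tag{2.21}
\]

Fix $\tau\in(0,1]$. We show that the equation $y_t-\Delta y=bu$ is null controllable at time $\tau$ with controls in $L^2(\Omega\times(0,\tau))$. Let $j$ be large, and consider first an initial state $f$ supported in $\Omega_{N_j}\setminus\Omega_{N_{j-1}}$, with $\|f\|=1$. Put $l_0=N_{j-2}$ and $g=g_{j+1}$. Starting from time $0$, lay out consecutive intervals $J_{l_0},J_{l_0+1},\dots,J_g$ of lengths
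\[
|J_{l_0}|=2(\Lambda+1)(l_0+1)a_{l_0},\qquad|J_l|=2(\Lambda+1)a_l\quad(l_0<l\le g).
\]
By (2.16), their total length is less than $\tau$ for large $j$. Let $y$ solve the Dirichlet problem
\[
y_t-\Delta y+Vy=0,\qquad y(0)=f,\qquad V(t)=\frac1{2a_l}\chi_{\Omega_l}\ \mbox{ for }t\in J_l.
\]
Since $V\ge0$, we have $|y(t)|\le G(t)|f|$. We need two estimates on $y$. The first is
\[
\|\chi_{\Omega_l}y(t)\|\le e^{-(\Lambda+1)l}\qquad(t\in J_l).\tag{2.22}
\]
For $l>l_0$, it follows from (2.21) and the energy identity. For $l=l_0$, use $y(t)^2\le G(t)(f^2)$ and (2.6). They give $\|\chi_{\Omega_{l_0}}y(t)\|^2\le\kappa^{N_{j-1}-l_0}$, which suffices because $N_{j-1}/l_0\to\infty$.

The second estimate is
\[
|y|\le e^{CN_j}h_g\qquad\mbox{on }K_g^*.\tag{2.23}
\]
Let $N=N_j$ and $v=G(t)|f|$, extended by zero to negative times. Since $H(t,x,x')\le C|x-x'|^{-n}$, we have $v\le Cw_N^{-n}$ on $\Sigma_{N+1}'$. By (2.2)--(2.4) and (2.7), it follows that $v\le e^{CN}h$ on $\Sigma_{N+1}$ at all times. The strong Markov property at $\sigma_{N+1}$ extends this inequality to $D_{N+1}$. Now (2.7) gives (2.23).

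Let $\eta(t)$ equal $1$ before $J_g$ and decrease linearly to $0$ on $J_g$. Let $\phi:\Omega\to[0,1]$ be smooth, equal to $1$ on $\Omega_{g-1}$ and to $0$ on $D_g$, with $|\nabla\phi|\le C/w_g$ and $|\Delta\phi|\le C/w_g^2$. The function $\eta\phi y$ starts from $f$ and vanishes at the end of $J_g$. It solves the heat equation with source $F_1+F_2$, where
\[
F_1=(\eta'-\eta V)\phi y,\qquad F_2=-\eta\,(2\nabla\phi\cdot\nabla y+y\Delta\phi).
\]
We extend both sources by zero up to time $\tau$. For $t\in J_l$, the function $F_1(t)$ is supported in $\Omega_l$, where $b\ge e^{-\Lambda l}$. By (2.22),
\[
\|F_1(t)/b\|\le Ca_l^{-1}e^{-l}\le Cl^2e^{-l}\le2^{-j}.
\]
The function $F_2$ is supported in the gate $K_g$. Since $f=0$ on $K_g^*$ and $V\ge0$, Caccioppoli's inequality gives $\iint_{K_g}|\nabla y|^2\le Cw_g^{-2}\iint_{K_g^*}y^2$. Hence, by (2.23) and the choice of $\Gamma_{j+1}$,
\[
\|F_2/b\|_{L^2(\Omega\times(0,\tau))}\le\frac{Ce^{CN_j}h_gw_g^{n/2-2}}{b_g}\le Ce^{CN_j-(j+1)N_j}\le2^{-j}.
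\]
Thus there is $j_1=j_1(\tau)$ such that, for $j>j_1$, the control $(F_1+F_2)/b$ steers $f$ to zero and has norm at most $2^{1-j}$.

For $f$ supported in $\Omega_{N_{j_1}}$, use the same cutoff argument with $V=0$, $g=N_{j_1}+1$ and $\eta=1-t/\tau$. The source is supported in a fixed finite union of cells, on which $b$ is bounded below. So the control has norm at most $C_\tau\|f\|$. An arbitrary initial state is the orthogonal sum of pieces of these two kinds, and the series of their controls converges. This proves null controllability with bounded cost. By duality,
\[
\|G(\tau)f\|^2\le C_\tau\int_0^\tau\|b\,G(t)f\|^2dt\qquad(f\in L^2(\Omega)).\tag{2.24}
\]

{\it Step 5. Passage from $b$ to $\xw$.} Fix $m$, apply (2.20) in all the cubes of the $m$-th subdivisions in Step 2, and add. For $f\in H_0^1(\Omega)$ this gives $\|bf\|^2\le2^{m+1}\|\xw f\|^2+2^{-m}\|\gamma\nabla f\|^2$. Consequently,
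\[
\|bf\|^2\le4r^{-1}\|\xw f\|^2+r\|\gamma\nabla f\|^2\qquad(0<r\le1).\tag{2.25}
\]
Now let $f\in L^2(\Omega)$, $\varphi(t)=G(t)f$ and $\tau\le1$. Multiplying the heat equation by $\gamma^2\varphi$, we get
\[
\frac d{dt}\|\gamma\varphi\|^2+\|\gamma\nabla\varphi\|^2\le4\|b\varphi\|^2.
\]
Multiplication by $t^2$ and integration give $\int_0^\tau t^2\|\gamma\nabla\varphi\|^2dt\le6\int_0^\tau t\|b\varphi\|^2dt$. Apply (2.25) to $\varphi(t)$ with $r=t/12$, multiply by $t$ and integrate. The gradient term is absorbed, and
\[
\int_0^\tau t\|b\varphi\|^2dt\le96\int_0^\tau\|\xw\varphi\|^2dt.
\]
Combined with (2.24) on $(\tau/2,\tau)$, this yields
\[
\|G(\tau)f\|^2\le C_\tau\int_0^\tau\|\xw G(t)f\|^2dt.
\]
Finally, apply this inequality to $\bar f=\tau^{-1}\int_0^\tau G(s)f\,ds$. The spectral theorem gives $\|G(2\tau)f\|\le\|G(\tau)\bar f\|$, while
\[
\|\xw G(t)\bar f\|\le\tau^{-1}\int_0^{2\tau}\|\xw G(s)f\|\,ds\qquad(0\le t\le\tau).
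\]
So (1.2) holds for all small times, and hence for all times. This is $({\bf N})$.\pfend

{\bf Proof of Theorem 2.1.} If $E$ contains an interval up to a null set, apply $({\bf N})$ on this interval and use no control at other times. Otherwise, Theorem 2.2 applies to $\beta=\chi_E$. Suppose that $y(T;\chi_Eu,X_1)=0$ for some $u\in L^\infty(0,T;L^2(\Omega))$. Then
\[
\langle X_1,p_\nu(0)\rangle=-\int_E\langle u(t),\xw p_\nu(t)\rangle\,dt.
\]
The right side tends to zero by (ii), which contradicts (i).\pfend

{\bf Remark 2.5.} If $E$ is closed and nowhere dense, the intervals in (2.15) can be chosen disjoint from $E$. By (2.19), $\|\xw p_\nu(t)\|$ then tends to zero uniformly on $E$. In this case, not even controls in $L^1(E;L^2(\Omega))$ steer $X_1$ to zero.

\section{The norms of time optimal controls}

We now describe all the functions that can occur as the norm of an optimal control under the assumption $({\bf N})$. After that we turn to uniqueness.

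\medskip
{\bf Theorem 3.1.} {\it Let $T,R>0$, and let $\rho:[0,T]\to[0,R]$ be measurable. Consider the condition
\[
\mathop{\rm ess\,sup}_{t\in I}\rho(t)=R\qquad\mbox{for every interval }I\subset[0,T].\tag{3.1}
\]

{\rm(a)} Suppose that $(\Omega,\omega)$ satisfies $({\bf N})$, and that a problem $({\bf P})$ has optimal time $T$ and an optimal control with $\|u^*(t)\|=\rho(t)$ almost everywhere. Then {\rm(3.1)} holds.

{\rm(b)} Suppose that {\rm(3.1)} holds and $n\ge3$. Then there is a pair $(\Omega,\omega)$ which satisfies $({\bf N})$, with $\Omega\subset\R^n$ bounded and $\partial\Omega$ of class $C^\infty$ except at one point $x^*$, and there is $u^*\in\uad$ such that
\[
\|u^*(t)\|=\|\xw u^*(t)\|=\rho(t)\qquad\mbox{for all }t\in[0,T].
\]
For every $y_0\in L^2(\Omega)$ that vanishes near $x^*$, the problem $({\bf P})$ with target $S=\{y(T;u^*,y_0)\}$ has optimal time $T$, and $u^*$ is an optimal control.}
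\medskip

{\bf Proof.} Part (a) is the translation argument of [4], [8] and [10]. Suppose that $\rho\le R'<R$ almost everywhere on $(t_1,t_2)$. Write $y^*(t)=y(t;u^*,y_0)$, and let $0<\delta<\tau=(t_2-t_1)/2$. By $({\bf N})$, there is a control $u_\delta$ supported in $[t_1,t_1+\tau]$ such that
\[
y(T-\delta;u_\delta,y_0-y^*(\delta))=0,\qquad\|u_\delta(t)\|\le L_\tau\|y_0-y^*(\delta)\|.
\]
For small $\delta$, the control $u^*(\cdot+\delta)+u_\delta$ belongs to $\uad$. It steers $y_0$ to $y^*(T)\in S$ at time $T-\delta$, which is impossible.

For (b), apply Theorem 2.2 to $\beta=1-\rho/R$, and fix any $\e>0$. By (iii), we can pass to a subsequence, chosen inductively and relabelled, for which the open sets
\[
O_\nu=\{t\in(0,T);\ \|\xw p_\nu(t)\|>1/\nu\}
\]
satisfy
\[
|O_\nu|<2^{-\nu}\e,\qquad\int_{O_\nu}\|\xw p_l(t)\|\,dt\le2^{-\nu}\quad(l<\nu).\tag{3.2}
\]
Their union $O$ has measure less than $\e$. If there is a largest $\nu$ with $t\in O_\nu$, put
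\[
u^*(t)=\rho(t)\,\frac{\xw p_\nu(t)}{\|\xw p_\nu(t)\|}.
\]
At all other $t\in[0,T]$, put $u^*(t)=\rho(t)\xw/\|\xw\|$. For $t>T$, put $u^*(t)=0$. This control is measurable and has the required norm. We prove the following statement, which contains (b).

\medskip
$(*)$ {\it Let $y_0$ vanish near $x^*$, and let $u\in\uad$ agree with $u^*$ almost everywhere on $O$. Then $y(T-\delta;v,y_0)\ne y(T;u,y_0)$ for all $v\in\uad$ and all $\delta\in(0,T]$.}
\medskip

Consider
\[
r_\nu=\int_0^T\big(R\|\xw p_\nu(t)\|-\langle u(t),\xw p_\nu(t)\rangle\big)\,dt.
\]
On $O_\nu\setminus\bigcup_{l>\nu}O_l$, the integrand equals $R\beta\|\xw p_\nu\|$. Elsewhere it lies between $0$ and $2R\|\xw p_\nu\|$. By (3.2) and (ii),
\[
0\le r_\nu\le R\int_0^T\beta\|\xw p_\nu\|\,dt+2R\,2^{-\nu}+\frac{2RT}\nu\to0.\tag{3.3}
\]
Testing the two states in $(*)$ against $p_\nu(T)$, we get
\begin{align*}
\langle y(T;u,y_0),p_\nu(T)\rangle&=\langle y_0,p_\nu(0)\rangle+R\int_0^T\|\xw p_\nu\|\,dt-r_\nu,\\
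\langle y(T-\delta;v,y_0),p_\nu(T)\rangle&\le\langle y_0,p_\nu(\delta)\rangle+R\int_\delta^T\|\xw p_\nu\|\,dt.
\end{align*}
If the two states were equal, then (3.3) and (iv) would give
\[
R\int_0^\delta\|\xw p_\nu\|\,dt\le r_\nu+\langle y_0,p_\nu(\delta)-p_\nu(0)\rangle\to0.
\]
By (1.2), with $\tau=\delta$ and $f=p_\nu(\delta)$, it would follow that $\|p_\nu(0)\|\to0$. This contradicts (i), and $(*)$ is proved.\pfend

Condition (3.1) does not require $\rho$ to take the value $R$. This has the following consequence.

\medskip
{\bf Corollary 3.2.} {\it Let $n\ge3$ and $T,R,\e>0$. There is a pair $(\Omega,\omega)$ as in Theorem {\rm3.1(b)}, and a problem $({\bf P})$ with $y_0=0$, a point target and optimal time $T$, for which some optimal control satisfies $\|u^*(t)\|<R$ at every time and vanishes outside a set of measure less than $\e$.}
\medskip

{\bf Proof.} Enumerate the subintervals of $[0,T]$ with rational endpoints. In the $k$-th one, choose an interval $Y_k$ of length less than $2^{-k}\e$. Put $\rho(t)=R(1-1/k)$ if $k$ is the largest index with $t\in Y_k$, and $\rho(t)=0$ if there is no largest such index. Almost every $t$ lies in only finitely many $Y_k$, so $\rho\ge R(1-1/k)$ almost everywhere on $Y_k$. Hence (3.1) holds, and Theorem 3.1(b) applies.\pfend

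{\bf Remark 3.3.} We used $n\ge3$ only to pack a tube with $\sum w_i^2=\infty$ into a bounded set. In the plane, the expected lifetime of conditioned Brownian motion is at most a constant times the area [3], so this construction is not available. We do not know whether Theorems 2.1 and 3.1(b) hold for $n=2$. For $n=1$ they are false by [10], since $\Omega$ is then an interval.
\medskip

The last result concerns the uniqueness theorem [10, Theorem 3.4] for convex targets.

\medskip
{\bf Theorem 3.4.} {\it Let $n\ge3$, $T,R>0$ and $0<\e<T$. There exist a pair $(\Omega,\omega)$ as in Theorem {\rm3.1(b)}, a closed, bounded and convex target $S$, a control $u^*\in\uad$, and an open set $O\subset(0,T)$ with $|O|<\e$, with the following property. The problem $({\bf P})$ with $y_0=0$ has optimal time $T$, and every $u\in\uad$ that agrees with $u^*$ on $O$ is an optimal control.}
\medskip

{\bf Proof.} Take $\Omega,\omega,u^*$ and $O$ from the proof of Theorem 3.1(b), for any $\rho$ that satisfies (3.1). Put
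\[
S=\{y(T;u,0);\ u\in\uad,\ u=u^*\mbox{ almost everywhere on }O\}.
\]
This is the image of a convex, weakly compact subset of $L^2(0,T;L^2(\Omega))$ under a bounded linear map. It is therefore closed, bounded and convex. Each of the controls in its definition reaches $S$ at time $T$. By $(*)$, no control in $\uad$ reaches $S$ earlier.\pfend

\end{document}
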